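# Reconstruction thresholds of ramp secret sharing with classical secrets and quantum shares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how few of $n$ participants can be guaranteed to reconstruct a classical secret without error from $q$-dimensional quantum shares, when no single share carries information about it. Classical shares require more than $n/q$ participants, while the standard argument gives only $n/q^2$ for quantum shares. We prove that $\Omega(n/(q\log^4 q))$ participants are required for every quantum encoding, with no stabilizer, purity or symmetry assumption. This is optimal up to the factor $O(\log^4 q)$. The bound follows from a dimension-free inequality for the overlaps of two multipartite states. Then, for Matsumoto's schemes based on stabilizer codes with 1-qubit shares, we show that the smallest possible threshold is exactly $\lceil 2n/5\rceil+1$, attained with a 1-bit secret. This also improves the bound $n/4$ of Cattanéo and Perdrix on weak odd domination in graphs without isolated vertices to the optimal $2n/5$.

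## 1 Introduction

A ramp secret sharing scheme has two thresholds. Sets below the privacy threshold learn nothing about the secret, and sets reaching the reconstruction threshold $r$ recover it. Small shares restrict both. With $n$ classical shares from an alphabet of size $q$, privacy against single participants already forces $r-1\ge n/q$. This is due to Kilian and Nisan for $r=2$, and to Cascudo, Cramer and Xing in general [3]. At the other end, an $(n-1)$-out-of-$n$ threshold scheme with $n\ge3$ needs $q\ge n$ [1].

Quantum shares can be smaller. Gottesman [6] showed that superdense coding halves the share length relative to the secret length, and that no further saving of that kind is possible. Matsumoto [11] determined the access structures of the schemes obtained from stabilizer codes, and gave a Gilbert–Varshamov-type sufficient condition for their existence. We ask how far the reconstruction threshold in that condition can be lowered, within his class of schemes or outside it.

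Superdense coding suggests that a $q$-dimensional share behaves like a symbol from an alphabet of size $q^2$. For privacy this can indeed happen (Example 6). For reconstruction, the weight enumerator method [14] gives the corresponding bound $r-1\ge n/q^2$. Rains's shadow inequality [13] settles the case $r=2$, but as far as we know the exponent 2 has not been improved for general $r$ and general encodings. Even the optimal quantum de Finetti theorems [9] do not apply directly. They assume permutation symmetry and have additive errors, whereas we must show that an exponentially small overlap is nonzero. For qubit graph-state schemes [7,10], Cattanéo and Perdrix [4] proved $r-1\ge n/4$, observed an example with $r-1=2n/5$, and left the tightness of their bound open.

After fixing notations in Sect. 2, we show in Sect. 3 that the correct exponent is 1. Every scheme with forbidden single shares and error-free reconstruction satisfies $r-1=\Omega(n/(q\log^4q))$. The proof rests on an inequality for pairs of shares, which is established in Sect. 4. The constants there are large, so for small $q$ we turn to the schemes of [11]. In Sect. 5 we prove $r-1\ge qn/(q^2+q-1)$ for them under the same privacy assumption, and show that this is sharp for qubits. Section 6 concludes the paper.

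## 2 Notations

All quantum systems are finite-dimensional. For a density matrix $\rho$ on $n$ systems and $A\subset\{1,\dots,n\}$, let $\rho_A=\mathrm{Tr}_{\overline A}\,\rho$. Operators are extended by the identity to other systems, and a scalar $s$ also stands for $sI$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite. For matrices, $\|X\|$ is the Hilbert–Schmidt norm and $\langle X,Y\rangle=\mathrm{Tr}\,X^\dagger Y$.

**Definition 1** A *scheme* assigns a density matrix $\rho^{\mathbf m}$ on $n$ shares to each of at least two secrets $\mathbf m$. As in [11], $A$ is *$c$-qualified* if $\rho_A^{\mathbf m}\rho_A^{\mathbf m'}=0$ whenever $\mathbf m\ne\mathbf m'$, and *$c$-forbidden* if $\rho^{\mathbf m}_A$ does not depend on $\mathbf m$. For $r\le n$, an *$(n,r)_q$ scheme* is one in which every share has dimension at most $q$, every single share is $c$-forbidden, and every set of $r$ shares is $c$-qualified.

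**Example 2** For a secret $m\in\{0,1\}$, choose $u$ uniformly modulo $q\ge2$ and give $u+mi \bmod q$ to participant $i$. Two participants whose indices differ modulo $q$ recover $m$. For $n\ge2$ this is a classical $(n,\lceil n/q\rceil+1)_q$ scheme.

On two copies of the $n$ systems, let $S_j$ exchange the two copies of system $j$, so that
$$\mathrm{Tr}\Big[(\rho\otimes\rho')\prod_{j\in A}S_j\Big]=\mathrm{Tr}\,\rho_A\rho'_A .$$
Let $\gamma$ be the standard complex Gaussian measure on the state space of system $j$. Then
$$\int|\xi\rangle\langle\xi|\,d\gamma=I,\qquad \int|\xi\rangle\langle\xi|\otimes|\xi\rangle\langle\xi|\,d\gamma=I+S_j. \tag{1}$$
The first identity defines a measurement, which we call the *Gaussian measurement*.

**Remark 3** Let $\rho,\rho'$ encode two secrets in an $(n,r)_q$ scheme, with each share embedded in dimension $q$. Then $\mathrm{Tr}\,\rho_i\rho_i'=\mathrm{Tr}\,\rho_i^2\ge1/q$. Test each pair of corresponding shares of $\rho\otimes\overline{\rho'}$ for the standard maximally entangled state. All tests in $A$ succeed with probability $q^{-|A|}\mathrm{Tr}\,\rho_A\rho_A'$. Thus at most $r-1$ tests succeed, and at least $n/q^2$ do on average. This is the bound $r-1\ge n/q^2$.

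When $r=2$, the shadow inequality $\mathrm{Tr}[(\rho\otimes\rho')\prod_j(I-S_j)]\ge0$ reads $\sum_i\mathrm{Tr}\,\rho_i\rho_i'\le1$ and gives $q\ge n$. For $r\ge3$ further terms survive and this argument no longer works.

## 3 Necessary condition for arbitrary quantum encodings

**Theorem 4** *There is an absolute constant $K\ge1$ with the following property. Let $\rho,\rho'$ be density matrices on $n$ systems with $\frac1n\sum_i\mathrm{Tr}\,\rho_i\rho_i'\ge\epsilon>0$. Then there is a set $A$ such that*
$$\mathrm{Tr}\,\rho_A\rho_A'>0\qquad\text{and}\qquad |A|\ge\frac{\epsilon n}{K\log_2^4(2/\epsilon)} .$$

Taking $\epsilon=1/q$ gives our main result.

**Corollary 5** *Every $(n,r)_q$ scheme satisfies*
$$r-1\ge\frac{n}{Kq\log_2^4(2q)} .$$
*In particular, $\log_2q\ge\log_2(n/r)-4\log_2\log_2(2n/r)-\log_2K$.*

For the second statement, either $q>n/r$, or we may replace $q$ by $n/r$ inside the logarithm of the first. Together with Example 2, it shows that the least share length of an $(n,r)_q$ scheme is $(1+o(1))\log_2(n/r)$ as $n/r\to\infty$ with $r\ge 2$, whether the shares consist of bits or qubits. Before the proof, we note that the classical bound at the other end does not survive in the same way.

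**Example 6** Let $q$ be prime, $n=q^2$, and index the shares by $(a,b)\in\mathbf F_q^2$. The generalized Pauli operators $X^{\otimes n}$, $Z^{\otimes n}$ and $Y=\bigotimes_{(a,b)}X^aZ^b$ are independent and commute. Fix the eigenvalues of the first two, let the secret select one of the $q$ eigenvalues of $Y$, and distribute the maximally mixed state on the joint eigenspace. Every stabilizer element whose eigenvalue depends on the secret is trivial on exactly one share, and every share occurs in this way. This is an $(n-1)$-out-of-$n$ threshold scheme with $q=\sqrt n$, whereas classical shares need $q\ge n$ [1].

For two density matrices $\sigma,\sigma'$ on the same systems, put
$$w_i=\mathrm{Tr}\,\sigma_i\sigma_i',\qquad w_{ij}=\mathrm{Tr}\,\sigma_{ij}\sigma_{ij}',\qquad W=\sum_iw_i .$$
Sums over $i\ne j$ run over ordered pairs. For classical distributions, $\sum_{i\ne j}w_{ij}\ge W^2-W$, because the number of positions where two independent samples agree has nonnegative variance. The same argument applied to $\sum_iS_i$ gives only $W^2-n$ for quantum states. The next proposition nearly restores the classical inequality.

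**Proposition 7** *There is an absolute constant $K_0\ge1$ such that, for all $\sigma,\sigma'$ on $n$ systems and every integer $L\ge1$,*
$$\sum_{i\ne j}w_{ij}\ \ge\ W^2-K_0L^4\,(W+n2^{-L}).$$

We prove it in Sect. 4, and first deduce Theorem 4.

**Proof** (Theorem 4) Put $L=\lceil\log_2(2/\epsilon)\rceil$, $\eta=2^{-L}\le\epsilon/2$ and $z=1/(K_0L^4)$. Let $Z_a$ be the average of $\mathrm{Tr}\,\rho_A\rho_A'$ over $|A|=a$, and let $d$ be the largest $a$ with $Z_a>0$. Define
$$P_t=\sum_{a=0}^t\binom ta z^aZ_a,\qquad Q_t=\sum_{a=0}^t\binom ta z^aZ_{a+1},\qquad U_t=\sum_{a=0}^t\binom ta z^aZ_{a+2},$$
and $\mu_t=Q_t/P_t$. Then $\mu_0\ge\epsilon$, $P_{t+1}=P_t+zQ_t$ and $Q_{t+1}=Q_t+zU_t$.

Choose a set $B$ of $t<n$ systems uniformly. Since $I+zS_j=(1-z)I+z(I+S_j)$, Eq. (1) gives
$$\prod_{j\in B}(I+zS_j)=\int X\otimes X\,d\nu(X)$$
for a positive measure $\nu$ on positive semidefinite operators on $B$. This separability of the swap test was also used in [8]. Put $\tilde\sigma=\mathrm{Tr}_B(X\rho)$ and $\tilde\sigma'=\mathrm{Tr}_B(X\rho')$. For $A\subset\overline B$,
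$$\int\mathrm{Tr}\,\tilde\sigma_A\tilde\sigma'_A\,d\nu=\sum_{E\subset B}z^{|E|}\,\mathrm{Tr}\,\rho_{A\cup E}\rho'_{A\cup E}.$$
Weight $(B,X)$ by $\mathrm{Tr}\,\tilde\sigma\,\mathrm{Tr}\,\tilde\sigma'/P_t$ and normalize the two operators. We obtain a random pair $(\sigma,\sigma')$ of density matrices on $n-t$ systems with
$$\mathbb E\,W=(n-t)\mu_t,\qquad \mathbb E\sum_{i\ne j}w_{ij}=(n-t)(n-t-1)\,U_t/P_t ,$$
the latter for $t\le n-2$. In particular $\mu_t\le1$.

For $t\le n-2$, Proposition 7 and $\mathbb EW^2\ge(\mathbb EW)^2$ give $zU_t/P_t\ge z\mu_t^2-(\mu_t+\eta)/(n-t)$. Therefore
$$\mu_{t+1}=\frac{\mu_t+zU_t/P_t}{1+z\mu_t}\ \ge\ \mu_t-\frac{\mu_t+\eta}{n-t}.$$
By induction, $\mu_t+\eta\ge(1-t/n)(\epsilon+\eta)$. For $t=\lfloor n/2\rfloor$ this gives $\mu_t\ge\epsilon/4$. Finally,
$$(t+1)zQ_t=\sum_a a\binom{t+1}{a}z^aZ_a\le dP_{t+1}\le2dP_t .$$
Hence $d\ge z\epsilon n/16$, and $K=256K_0$ suffices. □

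**Remark 8** Perfect privacy is not essential. If $\rho_i$ and $\rho_i'$ have fidelity $\mathrm{Tr}\,|\sqrt{\rho_i}\sqrt{\rho_i'}|\ge F>0$ for all $i$, then Theorem 4 applies with $\epsilon=F^2/q$ by the Cauchy–Schwarz inequality. Error-free reconstruction is essential: $n$ copies of one random bit can be told from $n$ independent bits by any $r$ participants, with error probability at most $2^{1-r}$.

## 4 Overlaps on pairs of shares

We prove Proposition 7 by measuring randomly chosen systems until the remaining correlations are small. This strategy comes from Raghavendra and Tan [12] and, for quantum states, from Brandão and Harrow [2]. Here the correlations must be small relative to the overlaps $w_i$, with no dependence on the dimension. We therefore measure the correlations of each state in a norm weighted by the other state.

Fix $L$, and put $\eta=2^{-L}$ and $\Sigma=\{2^{-L},\dots,2^{-1},1\}$. Given $(\sigma,\sigma')$, let $\theta_i$ be the least element of $\Sigma$ with $\theta_i\ge w_i$. Thus $w_i\le\theta_i\le2w_i+\eta$. Define
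$$D_{ij}=\sigma_{ij}-\sigma_i\otimes\sigma_j,\qquad V_i=(\sigma_i+\theta_i)^{1/2},\qquad R_{i,s}=\begin{cases}s(\sigma_i+s)^{-1}&\text{if }s<1,\\ I&\text{if }s=1.\end{cases}$$
A prime on any quantity means that $\sigma$ and $\sigma'$ are exchanged. Our measure of correlation is
$$e_{ij}=\sum_{s\in\Sigma,\ s\ge\theta_i}\frac1s\,\big\|V_i'R_{i,s}D_{ij}R_{i,s}\big\|^2 .$$

### 4.1 Three lemmas

The first lemma says that one system cannot be strongly entangled with many others. It is related to the bound on optimal cloning [15], but requires no symmetry.

**Lemma 9** *Fix $j$, and let $B$ be the set of $i\ne j$ for which $\sigma_{ij}\preceq3V_i^2$ fails. Then $\sum_{i\in B}\theta_i\le3/4$.*

**Proof** For $i\in B$, choose a unit vector $v_i$ on systems $i,j$ such that $\Pi_i=|v_i\rangle\langle v_i|$ and $F_i=\mathrm{Tr}_j\Pi_i$ satisfy
$$\mathrm{Tr}\,\sigma\Pi_i>3\,\mathrm{Tr}\,\sigma F_i+3\theta_i. \tag{2}$$
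Put $G=I+\sum_{i\in B}F_i$ and $G_i=G-F_i$. These operators commute with each other, and $G_i$ commutes with $\Pi_i$.

Write $v_i=\sum_av_{ia}\otimes|a\rangle_j$, so that $F_i=\sum_a|v_{ia}\rangle\langle v_{ia}|$. Take any vectors $y_i=v_i\otimes\chi_i$ in the column spaces of the $\Pi_i$. For $i\ne l$, the inner product $\langle y_i,y_l\rangle$ is the sum over $a$ of the inner products of $(\langle v_{la}|\otimes I)\chi_i$ and $(\langle v_{ia}|\otimes I)\chi_l$. Therefore
$$2|\langle y_i,y_l\rangle|\le\langle y_i,F_ly_i\rangle+\langle y_l,F_iy_l\rangle,$$
and so $\|\sum_iy_i\|^2\le\sum_i\langle y_i,G_iy_i\rangle$. Taking $y_i=\Pi_iG_i^{-1}\psi$ for arbitrary $\psi$ shows that $J=\sum_i\Pi_iG_i^{-1}$ satisfies $J^2\preceq J$. Hence $J\preceq I$.

For any vector $\psi$,
$$\Pi_i\psi=\Pi_iG_i^{-1/2}G^{1/2}\psi-\Pi_iG_i^{-1/2}(G^{1/2}-G_i^{1/2})\psi .$$
The squared norms of the first terms sum to at most $\langle\psi,G\psi\rangle$, because $J\preceq I$. Those of the second terms sum to at most $\langle\psi,G\psi\rangle/4$, because $G_i\succeq I$ and $(G^{1/2}-G_i^{1/2})^2\preceq F_i^2/4\preceq F_i/4$. By the triangle inequality, $\sum_i\Pi_i\preceq\frac94G$. Summing Eq. (2) over $B$ now gives $3\sum_i\theta_i\le9/4$. □

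When the entanglement is weak in this sense, the Gaussian measurement detects the correlation $D_{ij}$.

**Lemma 10** *Let $s>0$ and assume $\sigma_{ij}\preceq3(\sigma_i+s)$. Apply the Gaussian measurement to $j$, let $\tau_i$ be the conditional state of $i$, and put $\delta=\tau_i-\sigma_i$. Then*
$$\mathbb E\big[\delta(\tau_i+s)^{-1}\delta\big]\succeq\tfrac16\,\mathrm{Tr}_j\big[D_{ij}(\sigma_i+s)^{-1}D_{ij}\big].$$

**Proof** Put $D=D_{ij}$, $G=\sigma_i+s$, $M=\sigma_{ij}+s\sigma_j$, $N=G^{-1}D$ and $Y=\mathrm{Tr}_j(DG^{-1}D)$. Note that $\mathrm{Tr}_jM=G$ and $\mathrm{Tr}_jD=\mathrm{Tr}_jN=0$.

For an operator $X$ on $i,j$, let $X_\xi=\langle\xi|X|\xi\rangle_j$, an operator on $i$. The outcome $\xi$ has density $p=\langle\xi|\sigma_j|\xi\rangle$ with respect to $\gamma$, and $\delta=D_\xi/p$, $\tau_i+s=M_\xi/p$. The left side of the claim is therefore $\int D_\xi M_\xi^{-1}D_\xi\,d\gamma$. Completing a square gives
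$$D_\xi M_\xi^{-1}D_\xi\succeq\tfrac16\big(N_\xi^\dagger D_\xi+D_\xi N_\xi\big)-\tfrac1{36}N_\xi^\dagger M_\xi N_\xi .$$
By Eq. (1), the first term on the right integrates to $Y/3$.

Wick's formula expands the integral of $N_\xi^\dagger M_\xi N_\xi$ over the permutations of its three factors. Permutations fixing the first or last factor contribute zero. With $\Gamma$ denoting the partial transpose on $j$, the other three give
$$\int N_\xi^\dagger M_\xi N_\xi\,d\gamma=\mathrm{Tr}_j(N^\dagger GN)+\mathrm{Tr}_j(N^\dagger MN)+\mathrm{Tr}_j\big((N^\Gamma)^\dagger M^\Gamma N^\Gamma\big).$$
By assumption, $M\preceq4G$. Also $M^\Gamma\preceq G$, because the map $X\mapsto(\mathrm{Tr}X)I-X^T$ has Choi matrix $I-S_j\succeq0$ and is thus completely positive. Since $\mathrm{Tr}_j(N^\dagger GN)=\mathrm{Tr}_j((N^\Gamma)^\dagger GN^\Gamma)=Y$, the integral is at most $6Y$. The claim follows from $1/3-6/36=1/6$. □

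The third lemma bounds the interference between the correlations of the two states.

**Lemma 11** $|\mathrm{Tr}\,D_{ij}D_{ij}'|\le36(L+1)^2\,(e_{ij}+e_{ij}'+e_{ji}+e_{ji}')$.

**Proof** Write $D=D_{ij}$. For $s\in\Sigma$ with $s\ge\theta_i$, define
$$\Delta_{i,s}(X)=R_{i,s}XR_{i,s}-R_{i,s/2}XR_{i,s/2},$$
where in this proof $R_{i,\theta_i/2}$ is replaced by $0$. These maps preserve hermiticity and sum to the identity map.

We have $0\preceq R_{i,s}-R_{i,s/2}\preceq s^{-1/2}V_i$. For $s=\theta_i$ this follows from $V_i\succeq\sqrt s$. For $s>\theta_i$ it follows from $x/(x+s/2)\le\sqrt{x/s}$, applied to the eigenvalues of $\sigma_i$. Hence $R_{i,s}-R_{i,s/2}=s^{-1/2}V_iH$, where $H$ is a function of $\sigma_i$ with $0\preceq H\preceq I$, and
$$\Delta_{i,s}(X)=s^{-1/2}\big[V_i(HXR_{i,s})+(R_{i,s/2}XH)V_i\big]. \tag{3}$$
Each term in the brackets is a contraction acting on system $i$, followed by left or right multiplication by $V_i$. The same holds for $j$ and for $\sigma'$.

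Put $a_{i,s}=s^{-1/2}\|V_i'\Delta_{i,s}(D)\|$, and define $a_{j,s}$, $a'_{i,s}$, $a'_{j,s}$ correspondingly. From $\|X-Y\|^2\le2\|X\|^2+2\|Y\|^2$ we get $\sum_sa_{i,s}^2\le3e_{ij}$, and likewise for the other three.

The trace $\mathrm{Tr}\,DD'$ is the sum over $s,u,s',u'$ of
$$\beta=\big\langle\Delta_{i,s}\Delta_{j,u}(D),\ \Delta'_{i,s'}\Delta'_{j,u'}(D')\big\rangle .$$
Expand $\Delta_{j,u}$ and $\Delta'_{i,s'}$ by Eq. (3), which gives four terms. Multiplication by $V_j$ or $V_i'$ is self-adjoint, and maps on different systems commute. So in each term we may move $V_i'$ next to $\Delta_{i,s}(D)$ and $V_j$ next to $\Delta'_{j,u'}(D')$. These two matrices are hermitian, so left and right multiplication give equal norms. The Cauchy–Schwarz inequality yields
$$|\beta|\le4\lambda\,a_{i,s}\,a'_{j,u'},\qquad\text{where }\lambda=\sqrt{su'/(s'u)} .$$
Exchanging $i$ and $j$ yields $|\beta|\le4\lambda^{-1}a_{j,u}\,a'_{i,s'}$. Therefore
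$$|\beta|\le2\min(\lambda,\lambda^{-1})\big(a_{i,s}^2+a_{j,u}^2+a'^{\,2}_{i,s'}+a'^{\,2}_{j,u'}\big).$$
The sum of $\min(\lambda,\lambda^{-1})$ over any one index is at most $1+2\sum_{b\ge1}2^{-b/2}<6$. Its sum over any three indices is thus at most $6(L+1)^2$, which proves the lemma. □

### 4.2 Measuring the systems one by one

**Proof** (Proposition 7) The case $n=1$ is trivial, so assume $n\ge2$. Put $x_{ij}=\mathrm{Tr}\,\sigma_{ij}(\sigma_i'\otimes\sigma_j')$. Then
$$\mathrm{Tr}\,D_{ij}D_{ij}'=w_{ij}-x_{ij}-x_{ij}'+w_iw_j. \tag{4}$$
The observable $\sum_i\sigma_i'$ has mean $W$ and nonnegative variance in the state $\sigma$. Since $(\sigma_i')^2\preceq\sigma_i'$, this gives $\sum_{i\ne j}x_{ij}\ge W^2-W$, and the same holds for $x'$. Hence
$$\sum_{i\ne j}w_{ij}\ge W^2-2W+\sum_{i\ne j}\mathrm{Tr}\,D_{ij}D_{ij}'. \tag{5}$$

*Removing one system.* To remove $j$, toss a fair coin and accordingly measure system $j$ of $\sigma$ by the Gaussian measurement or by $\{\sigma_j',I-\sigma_j'\}$. Independently, do the same to $\sigma'$, with $\{\sigma_j,I-\sigma_j\}$ as the second measurement. The conditional states $\tau,\tau'$ of the other systems are independent, and their means are the corresponding marginals of $\sigma,\sigma'$.

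Let $h(x)=x\ln x$, $f_s(x)=x^2/(x+s)$ for $s<1$, and $f_1(x)=x^2$. Note that $0\le f_s(x)\le x$ on $[0,1]$. With $\delta=\tau_i-\sigma_i$, we have
$$\Phi_{i,s}:=\mathbb E f_s(\tau_i)-f_s(\sigma_i)\ \succeq\ R_{i,s}\,\mathbb E\big[\delta(\tau_i+s)^{-1}\delta\big]R_{i,s}\ \succeq0. \tag{6}$$
For $s<1$ the first inequality is an equality. To see this, write $f_s(x)=x-s+s^2/(x+s)$, apply the resolvent identity twice, and use $\mathbb E\delta=0$. For $s=1$ we have $\Phi_{i,1}=\mathbb E\delta^2$. Define the gain at $i$ from removing $j$ as
$$g_{ij}=\big[\mathbb E\,h(\mathrm{Tr}\,\tau_i\tau_i')-h(w_i)\big]+\sum_{s\in\Sigma}\mathrm{Tr}\big[(\sigma_i'+\theta_i)\Phi_{i,s}\big]+\sum_{s\in\Sigma}\mathrm{Tr}\big[(\sigma_i+\theta_i)\Phi'_{i,s}\big]. \tag{7}$$
Every summand is nonnegative.

*Bounding the interference by the gains.* Call $\{i,j\}$ *regular* if $\sigma_{ij}\preceq3V_i^2$ and $\sigma_{ij}\preceq3V_j^2$, and the same two inequalities hold for $\sigma'$. For a regular pair, Lemma 10 applies to every $s\ge\theta_i$. The Gaussian measurement is chosen with probability $1/2$, and $(\sigma_i+s)^{-1}\succeq R_{i,s}^2/(2s)$. So Eq. (6) gives $e_{ij}+e_{ij}'\le24g_{ij}$, and Lemma 11 gives
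$$\mathrm{Tr}\,D_{ij}D_{ij}'\ge-864(L+1)^2(g_{ij}+g_{ji}). \tag{8}$$

For any pair we claim that $x_{ij}\le2w_iw_j+2g_{ij}$. If $w_iw_j=0$, then $x_{ij}=0$. Otherwise put $y=\mathrm{Tr}\,\tau_i\sigma_i'$, which has mean $w_i$. Jensen's inequality in $\tau'$ gives
$$g_{ij}\ge\mathbb E\,[\,y\ln(y/w_i)-y+w_i\,].$$
The integrand is nonnegative and at least $y-2w_i$. The outcome $\sigma_j'$ of the second measurement occurs with probability $w_j/2$ and gives $y=x_{ij}/w_j$. This proves the claim, and the same bound holds for $x'_{ij}$. By Eq. (4) and $w_{ij}\ge0$,
$$\mathrm{Tr}\,D_{ij}D_{ij}'\ge-4w_iw_j-4g_{ij}. \tag{9}$$

Apply Lemma 9 to each of the four conditions of regularity. Since $w_i\le\theta_i$, the sum of $w_iw_j$ over the ordered pairs that are not regular is at most $3W$. Using Eq. (9) for those pairs and Eq. (8) for the others, Eq. (5) becomes
$$\sum_{i\ne j}w_{ij}\ge W^2-14W-1728(L+1)^2\sum_{i\ne j}g_{ij}. \tag{10}$$
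This holds for every pair of density matrices.

*Bounding the total gain.* Starting from $(\sigma,\sigma')$, remove a uniformly chosen remaining system $T=\lceil n/2\rceil$ times. A superscript $(t)$ refers to the pair after $t$ removals, and quantities without superscript refer to the original pair. When $i$ itself is removed, freeze $\sigma_i^{(t)}$ and $\sigma_i'^{(t)}$ at their last values. Then $w_i^{(t)}$ is a martingale in $[0,1]$. Set $g_{ij}^{(t)}=0$ unless both $i$ and $j$ remain. We show that for each $i$,
$$\mathbb E\sum_{t<T}\frac1{n-t}\sum_{j\ne i}g_{ij}^{(t)}\le21L^2(w_i+\eta). \tag{11}$$

The first summand of Eq. (7) telescopes. Its contribution to the left side is
$$\mathbb E\,h(w_i^{(T)})-h(w_i)\le-w_i\ln w_i\le Lw_i+\eta .$$

Next fix $s$. By independence, $\mathrm{Tr}\,\sigma_i'\Phi_{i,s}$ is the expected increment of $\mathrm{Tr}\,\sigma_i'f_s(\sigma_i)$. This quantity lies between $0$ and the current overlap, so its contribution is at most $\mathbb E\,w_i^{(T)}=w_i$.

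The contribution of $\theta_i\mathrm{Tr}\,\Phi_{i,s}$ is $\mathbb E\sum_t\theta_i^{(t)}\alpha_t$. Here $\alpha_t\ge0$ is the expected next increment of $\mathrm{Tr}f_s(\sigma_i^{(t)})\in[0,1]$, given the history up to time $t$. Put $\Lambda=\sum_t\alpha_t$. We use the classical energy inequality [5]. Given the history up to $t$, the mean of $\sum_{t'\ge t}\alpha_{t'}$ is at most 1. Summing over the last index repeatedly, we get for each integer $p\ge1$
$$\mathbb E\Lambda^p\le p!\,\mathbb E\sum_{t_1\le\dots\le t_p}\alpha_{t_1}\cdots\alpha_{t_p}\le p!,$$
and hence $\mathbb E\,e^{\Lambda/2}\le2$. For $0\le w\le1$ we have $w\Lambda\le2Lw+e^{\Lambda/2-L}$. The martingale property now gives
$$\mathbb E\sum_tw_i^{(t)}\alpha_t=\mathbb E\big[w_i^{(T)}\Lambda\big]\le2Lw_i+2\eta .$$
Since $\theta_i^{(t)}\le2w_i^{(t)}+\eta$, this contribution is at most $4Lw_i+5\eta$. Adding the contributions for the $L+1$ values of $s$ and for both states proves Eq. (11).

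*Returning to the original pair.* Sum Eq. (11) over $i$. Since $\sum_{t<T}1/(n-t)\ge1/2$, some $t<T$ satisfies
$$\mathbb E\sum_{i\ne j}g_{ij}^{(t)}\le42L^2(W+n\eta).$$
Put $\pi=(n-t)/n\ge1/2$. Each system remains with probability $\pi$, and each pair remains with probability at most $\pi^2$. A removal preserves the means of the overlaps on the remaining systems. So, with sums taken over those systems,
$$\mathbb E\,W^{(t)}=\pi W,\qquad\mathbb E\sum_{i\ne j}w_{ij}^{(t)}\le\pi^2\sum_{i\ne j}w_{ij}.$$
Apply Eq. (10) at time $t$ and take expectations. We obtain
$$\pi^2\sum_{i\ne j}w_{ij}\ge\pi^2W^2-14W-1728\cdot42\,L^2(L+1)^2(W+n\eta).$$
Dividing by $\pi^2\ge1/4$ completes the proof. □

## 5 Necessary condition for quantum stabilizer codes

Let $q$ be a prime power. We regard $\mathbf x\in\mathbf F_q^{2n}$ as a sequence of $n$ pairs $x_i\in\mathbf F_q^2$, and let $\mathrm{swt}(\mathbf x)$ count the nonzero pairs. Orthogonality is taken with respect to the symplectic inner product $\langle\cdot,\cdot\rangle_s$. For linear spaces $V_2\subsetneq V_1$, let $d_s(V_1,V_2)$ be the minimum weight in $V_1\setminus V_2$.

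A scheme in [11] is given by linear spaces $C\subset C_{\max}=C_{\max}^{\perp s}\subset C^{\perp s}$ with $\dim C=n-k$ and $k\ge1$. Let $\mathbf F_q^A$ be the space of vectors supported in $A$. By [11, Theorem 4 and Sect. 5.1], $A$ is $c$-forbidden if and only if $C_{\max}\cap\mathbf F_q^A\subset C$, and $A$ is $c$-qualified if and only if $(C_{\max}\cap\mathbf F_q^A)+C=C_{\max}$. Taking orthogonal spaces, the latter says that no vector of $C^{\perp s}\setminus C_{\max}$ vanishes on $A$. Therefore single shares are $c$-forbidden if and only if $d_s(C_{\max},C)\ge2$, and the least reconstruction threshold is
$$r=n-d_s(C^{\perp s},C_{\max})+1 .$$

The following is a converse to the existence condition in [11, Theorem 25].

**Theorem 12** *If $d_s(C_{\max},C)\ge2$, then*
$$d_s(C^{\perp s},C_{\max})\le\frac{q^2-1}{q^2+q-1}\,n,\qquad\text{that is,}\qquad r-1\ge\frac{qn}{q^2+q-1}.$$
*For $q=2$ and every $n\ge2$, the resulting bound $r\ge\lceil2n/5\rceil+1$ is attained with $k=1$.*

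The second statement is shown by the next example. Its main component is the pentagon scheme of [10], whose disjoint unions were considered in [4].

**Example 13** Let $G$ be a graph on $n$ vertices with adjacency matrix $M$ and no isolated vertex. Put $C_{\max}=\{(\mathbf u|M\mathbf u):\mathbf u\in\mathbf F_2^n\}$, and let $C$ be the subspace in which $\mathbf u$ has even weight. Then $C_{\max}$ has no vector of weight one, and $C^{\perp s}\setminus C_{\max}=(\mathbf 0|\mathbf 1)+C_{\max}$. Hence $r-1$ equals the weak odd domination number [7]
$$\kappa(G)=\max_U\big|\{v\notin U: v\text{ has an odd number of neighbors in }U\}\big| .$$
This number is additive over components. It equals $1$ for an edge, $2$ for a triangle and $2$ for a pentagon.

Write $n=5a+b$ with $b\in\{0,2,3,4,6\}$. Take $a$ pentagons, together with a triangle if $b=3$ and $b/2$ disjoint edges otherwise. Then $r-1=\lceil2n/5\rceil$. For comparison, 1-bit classical shares require $r-1\ge n/2$ [3].

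**Proof** (Theorem 12) Let $\mathbf x$ have minimum weight in $C^{\perp s}\setminus C_{\max}$, and let $B$ be its support. Let $N$ be the space spanned by the restrictions of $\mathbf x$ to single positions, and put
$$H=C_{\max}\cap N^{\perp s}=\{\mathbf c\in C_{\max}:c_i\in\mathbf F_qx_i\text{ for all }i\in B\}.$$

Suppose that every vector of $H$ vanishes at some fixed $i\in B$. Choose $\mathbf y$ supported at $i$ with $\langle\mathbf y,\mathbf x\rangle_s\ne0$. Then $\mathbf y\in H^{\perp s}=C_{\max}+N$, so there is $\mathbf c\in C_{\max}\cap(\mathbf y+N)$. We have $\langle\mathbf c,\mathbf x\rangle_s\ne0$. Thus $\mathbf c\notin C$, and so $\mathrm{swt}(\mathbf c)\ge2$. It follows that $c_l=\lambda x_l$ with $\lambda\ne0$ for some $l\in B\setminus\{i\}$. The vector $\mathbf x-\lambda^{-1}\mathbf c$ lies in $C^{\perp s}\setminus C_{\max}$ and is supported in $B\setminus\{l\}$, which contradicts the minimality of $\mathbf x$.

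Now choose $\mathbf c\in H$ uniformly. For $i\in B$, the preceding paragraph shows that $c_i$ is uniform on $\mathbf F_qx_i$, so $x_i+c_i\ne0$ with probability $1-1/q$. For $i\notin B$, the entry $c_i$ is uniform on a subspace of $\mathbf F_q^2$, so it is nonzero with probability at most $1-1/q^2$. By minimality again,
$$|B|\le\mathbb E\,\mathrm{swt}(\mathbf x+\mathbf c)\le\Big(1-\frac1q\Big)|B|+\Big(1-\frac1{q^2}\Big)(n-|B|).$$
Solving for $|B|$ gives the first statement. □

Theorem 12 and Example 13 also give the sharp form of the bound $\kappa(G)\ge n/4$ in [4, Lemma 1].

**Corollary 14** *For $n\ge2$, the minimum of $\kappa(G)$ over graphs with $n$ vertices and no isolated vertex is $\lceil2n/5\rceil$.*

## 6 Conclusion

We determined, up to a factor $O(\log^4q)$, the least threshold for error-free reconstruction when single $q$-dimensional shares are forbidden. It is $n/q$ up to that factor for arbitrary quantum encodings, as it is for classical ones. For the stabilizer schemes of [11] with qubit shares, it is exactly $\lceil2n/5\rceil+1$.

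Our bounds use privacy against single participants only, and they do not decide whether the privacy fraction of 19% in [11] can be raised. We also do not know whether the logarithmic factor in Theorem 4 is necessary, or whether non-stabilizer qubit schemes can go below $2n/5$.
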